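# Sharp Error Law for Deadbeat Interception of a Slow Evader by a Dubins Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a constant-speed pursuer with bounded steering can meet an evader while heading in a prescribed fixed direction. The evader has constant speed, at most half of the pursuer's, and bounded lateral acceleration. The kinematics are nonlinear, the dimension is any $n\ge2$, and information is perfect. Let $M$ be the ratio of the two acceleration limits. For $M\ge3+2\sqrt2$, the position and heading errors can be brought to zero together, in finite time, from every initial state. For $M=3+2\sqrt2-\varepsilon$ and a sufficiently distant start this is impossible, and we find the exact exponential order of the unavoidable error as $\varepsilon\downarrow0$. The least heading error that can be guaranteed at an exact hit is $\exp(-C/\sqrt\varepsilon+O(\varepsilon^{-1/3}))$, where $C=2^{-3/4}\pi(2+\sqrt2+\ln(1+\sqrt2))\approx8.024$. The least miss distance that can be guaranteed with an exact heading obeys the same law with $2C$ in place of $C$. The strategies of both players are explicit and use distance as time.

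## I. Introduction

The Dubins vehicle [1] is the standard model of forward motion with limited steering, and two such vehicles make up Isaacs's game of two cars [2]. Cockayne [3] proved that a planar pursuer can force point capture from every initial state exactly when it is faster than the evader and has at least the evader's lateral acceleration. Rublein [4] gave sufficient conditions in space. Neither result constrains the pursuer's heading at capture.

In guidance, conditions for a guaranteed hit are well developed for linearized games with bounded controls [5], [6]. A terminal angle is usually imposed through a quadratic cost [7], [8], and acceleration limits have recently been added to the optimal control version of that problem [9]. These works do not give the angle error that a bounded pursuer must concede to a worst-case evader.

Krstić, Kim, and Todorovski [10] used distance as a time-like variable to park a Dubins vehicle on a stationary target in finite time, and they named pursuer–evader games as the eventual goal. Wang and Krstić [11] obtained global capture, aligned with a maneuvering evader, by varying the pursuer's speed and without a preassigned steering limit. Patra, Jha, and Hota [12] respect a steering limit, with a positive capture radius and a free terminal heading.

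We treat the game in which both speeds are constant, both steering limits are enforced, and the terminal direction is fixed in space. For an evader at most half as fast as the pursuer, Theorem 1 gives deadbeat interception from every initial state when the acceleration ratio is at least $3+2\sqrt2$. Our main result, Theorem 2, describes what happens just below this ratio, from a distant start. The minimax error is positive but smaller than every power of the deficit $\varepsilon$, and its logarithm is asymptotic to $-C/\sqrt\varepsilon$ with an explicit constant. We know of no earlier determination of this error.

The use of distance as time comes from [10], and the pursuer's invariant sets are stable bridges in the sense of [14]. The mechanism behind the exponent $-1/2$ is familiar from dynamical systems and physics [17], [18], as explained in Section V.

## II. Exploiting Predicted Distance as Time

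Choose units in which the pursuer's speed and the evader's acceleration limit equal one. In $\mathbb R^n$, $n\ge2$, consider

$$\dot z_p=P,\quad \dot z_e=V,\qquad |P|=1,\quad |V|=\nu<1,\qquad |\dot P|\le M,\quad|\dot V|\le1. \tag{1}$$

Fix a unit vector $e$. Let $\rho=|z_e-z_p|$, and let $\theta\in[0,\pi]$ be the angle between $P$ and $e$.

A *strategy* assigns a pursuer motion to each evader motion without anticipation [13]: evader motions that agree up to time $t$ produce pursuer motions that agree up to time $t$. For a given initial state, define two guaranteed errors.

- $\Theta$ is the infimum of the numbers $\Theta'$ for which some strategy achieves $\rho=0$ and $\theta\le\Theta'$ at some time, against every evader motion.
- $R$ is the infimum of the numbers $R'$ for which some strategy achieves $\theta=0$ and $\rho\le R'$ at some time, against every evader motion.

We use the constants

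$$S=1+\sqrt2,\quad M_*=S^2=3+2\sqrt2,\quad b=1-\tfrac1{\sqrt2},\quad \Lambda=2+\sqrt2+\ln S,\quad C=2^{-3/4}\pi\Lambda .$$

Constants implied by $O(\cdot)$ depend only on $\nu$.

Let $\perp$ denote projection onto $e^\perp$, and set

$$x=(z_e-z_p)\cdot e,\qquad y=(z_p-z_e)_\perp,\qquad \tau=\frac{x}{1-V\cdot e},\qquad X=y-\tau V_\perp .$$

Then

$$z_e-z_p=\tau(e-V)-X. \tag{2}$$

Thus $\tau$ is the distance along $e$ to the predicted meeting point, and it will serve as the clock. For $\theta<\pi$, write $P=e\cos\theta+\psi\sin\theta/\theta$ with $\psi\in e^\perp$ and $|\psi|=\theta$. One has $|\dot P|\le|\dot\psi|\le|\dot P|\,\theta/\sin\theta$, so any $|\dot\psi|\le M$ is admissible.

Put $c=1-\cos\theta$, $\chi=1+\dot\tau$, and $N=\chi V+\tau\dot V$. Differentiating (2) gives

$$\dot X=P_\perp-N_\perp,\qquad N\cdot e=\chi-c,\qquad (1-V\cdot e)\chi=c+\tau\dot V\cdot e. \tag{3}$$

Since $V\cdot\dot V=0$, it follows that

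$$|N_\perp|^2\le\tau^2+\nu^2\chi^2-(\chi-c)^2. \tag{4}$$

Let $\tau_1=3/8$. For $0<\tau\le\tau_1$ and a small parameter $\lambda\ge0$, put $m=\lambda\tau^{1/4}$ and define

$$B=b\tau(1-2m),\qquad q=\frac{(1+\tau^2)(1+m)}{\sqrt2M_*},\qquad h=\frac{B^2}{2q}, \tag{5}$$

$$\zeta=X+B\psi,\qquad W=|\zeta|+\tfrac12q\theta^2-h. \tag{6}$$

The pursuer's feedback is the relay

$$\dot\psi=-M\zeta/|\zeta|, \tag{7}$$

understood in Filippov's sense [15]. Given the evader's motion, its solution is unique in forward time. Indeed, in the variables $(z_e-z_p,\zeta/B)$ the right-hand side is a locally Lipschitz term minus a monotone term.

Two lemmas underlie the results. The first gives the pursuer an invariant funnel. The second lets the evader excite a resonance in the linearized dynamics.

**Lemma 1.** *Let $\nu\le1/2$, and suppose that $W\le0$ at an instant when $0<\tau\le\tau_1$. Under (7), the inequalities $W\le0$ and $\dot\tau\le-1/25$ hold from then on in each of the following cases.*

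*(a) $\lambda=0$ and $M=M_*$, as long as $\tau>0$.*

*(b) $\lambda>0$ is fixed and sufficiently small, and $M=M_*-\varepsilon$ with $\varepsilon>0$ sufficiently small, as long as $\tau\ge\varepsilon^{4/3}$.*

*Proof.* In the Appendix. ∎

**Lemma 2.** *Fix $K>0$ and consider the scalar equations*

$$\frac{d\xi}{ds}=2\xi+\eta+v+e_1,\qquad\frac{d\eta}{ds}=\eta+u+e_2,\qquad |u|\le M_*-\varepsilon,\quad|e_i|\le K\varepsilon^2. \tag{8}$$

*For small $\varepsilon>0$ there is a causal rule for $v\in\{-1,1\}$, with isolated switching times, under which $|\xi|\le K$ on $[0,\Sigma]$ implies*

$$\Sigma\le C/\sqrt\varepsilon+O(\varepsilon^{-1/3}).$$

*Here the implied constant depends only on $K$.*

*Proof.* In the Appendix. ∎

## III. Global Deadbeat Interception Design

At long range we clip the distance in the switching variable. With $B_1=B(\tau_1)$, set

$$\zeta=y-\tau_1V_\perp+B_1\psi\qquad\text{for }\tau\ge\tau_1. \tag{9}$$

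**Theorem 1.** *Let $n\ge2$, $0<\nu\le1/2$, and $M\ge3+2\sqrt2$. From every initial state, the pursuer can guarantee $\rho(T)=\theta(T)=0$ at a finite time $T$. It suffices to perform a positioning maneuver and then apply (7), (9) with $\lambda=0$ and $M=M_*$. Only positions and velocities are measured.*

*Proof.* Take $M=M_*$ and $\lambda=0$. Then

$$MB_1>0.64,\qquad Mq(\tau_1)<0.81,\qquad Mh(\tau_1)>0.254. \tag{10}$$

*Step 1: positioning.* Fix a unit vector $f\perp e$ and a large number $L$. Consider the moving point $A=z_e-Le+7f$.

While the pursuer's distance $D$ from $A$ exceeds $3$, it performs the following leg. It turns to the direction in which it saw $A$ at the start of the leg, which takes time at most $\pi/M<0.6$, and then flies straight for time $D$. The new distance is at most $D/2+1$, so finitely many legs give $D\le3$. The pursuer then turns to $P=e$, after which $3\le|y|\le11$ and $x\ge L-4$.

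Next it keeps $\psi=-\theta y/|y|$. It raises $\theta$ from $0$ to $\pi/4$ at unit rate, and holds $\theta=\pi/4$ until $|y|=B_1\pi/4$. This requires $|\dot\psi|\le|\dot\theta|+\theta\nu/|y|$. The requirement is met during the ramp because $|y|>1$, and afterwards because $\nu/B_1<M$.

During the hold, $|y|$ decreases at rate at least $\sin(\pi/4)-1/2$, so the maneuver ends within a time independent of $L$. At its end the variable (9) satisfies $|\zeta|\le\tau_1\nu\le3/16$. Hence

$$U:=M|\zeta|+1-\cos\theta<3/2 .$$

*Step 2: clipped feedback.* Apply (7) with (9). Since $|V+\tau_1\dot V|\le5/8$, wherever $\zeta\ne0$ we have

$$\dot U=-M\frac{\zeta}{|\zeta|}\cdot(V+\tau_1\dot V)-M^2B_1\le-M(MB_1-5/8)<0 .$$

At almost every time when $\zeta=0$ we have $\dot\zeta=0$, and so $B_1\dot\theta\le5/8-\sin\theta$. If also $1/4\le U\le3/2$, then $\sin\theta\ge\sqrt7/4>5/8$, and $\dot U=\dot\theta\sin\theta$ is again bounded above by a negative constant.

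Therefore $U$ falls to $1/4$ within a time independent of $L$, and stays at or below that level. Choose $L$ so large that $\tau>\tau_1$ until this has happened. From then on $\cos\theta\ge3/4$ and $\dot x\le-1/4$, so $\tau$ reaches $\tau_1$.

At that instant $\theta<0.8$, which implies $1-\cos\theta\ge0.47\theta^2$. By (10), $MW\le U-Mh(\tau_1)<0$.

*Step 3: terminal phase.* By Lemma 1(a), $\tau$ reaches zero in finite time with $W\le0$. Then $\theta\le B/q\to0$ and $|\zeta|\le h\to0$. Hence $X\to0$, and $\rho\to0$ by (2). ∎

Steps 1 and 2 have room to spare in (10) and in the bound on $U$. They therefore remain valid for all $(M,\lambda)$ close to $(M_*,0)$, a fact we use below.

## IV. The Error Below the Threshold

**Theorem 2.** *Let $n\ge2$, $0<\nu\le1/2$, and $\rho(0)\ge4$. If $M<M_*$, then $\Theta>0$ and $R>0$. If $M=M_*-\varepsilon$, then as $\varepsilon\downarrow0$, uniformly in the initial state,*

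$$\ln\frac1\Theta=\frac{C}{\sqrt\varepsilon}+O(\varepsilon^{-1/3}),\qquad\ln\frac1R=\frac{2C}{\sqrt\varepsilon}+O(\varepsilon^{-1/3}).$$

*In particular, for $0<\nu\le1/2$, deadbeat interception can be forced from every initial state if and only if $M\ge3+2\sqrt2$.*

Theorem 2 follows from Theorem 1 and the two matching bounds proved next.

### A. What the evader can enforce

The first bound holds for every slower evader, however many passes the pursuer makes.

**Theorem 3.** *Let $n\ge2$, $0<\nu<1$, $\rho(0)\ge4$, and $M\le M_*-\varepsilon$, with $\varepsilon>0$ sufficiently small. Against every strategy there is an evader motion such that*

$$\mathcal E(t):=\sqrt{\rho(t)}+\theta(t)\ge\exp\bigl(-C/\sqrt\varepsilon-O(\varepsilon^{-1/3})\bigr)\qquad\text{for all }t\ge0 .$$

*Proof.* Define the cusp $\mathcal C=\{\tau>0,\ \theta<K\tau,\ |X|<K\tau^2\}$.

*Step 1: outside the cusp, the error stays large.* We claim that $K$ and $\delta_0>0$ can be chosen, depending only on $\nu$, with the following property. If the state at time $t_1$ is outside $\mathcal C$ and $\rho_1=\rho(t_1)\le1$, then

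$$\mathcal E\ge\rho_1/4\quad\text{on }[t_1,t_1+\delta_0] \tag{11}$$

for all motions of the two players.

Suppose instead that $\mathcal E(t_1+\Delta)<\rho_1/4$ with $\Delta\le\delta_0$. Since $|\dot\rho|\le2$, we have $\rho_1\le\rho_1/16+2\Delta$, and so $\mathcal E(t_1+\Delta)<\Delta$. On $[t_1,t_1+\Delta]$ this gives $P=e+O(\Delta)$, while $V=V(t_1)+O(\Delta)$. Integrating backward from $t_1+\Delta$, where $\rho<\Delta^2$, yields

$$(z_e-z_p)(t_1)=\Delta(e-V(t_1))+O(\Delta^2).$$

By (2), at time $t_1$ we have $\tau=\Delta+O(\Delta^2)$, $X=O(\Delta^2)$, and $\theta=O(\Delta)$. For large $K$ and small $\delta_0$ this state lies in $\mathcal C$, a contradiction.

*Step 2: one encounter.* Put $\delta=\varepsilon^2$. The evader first turns to the nearer of the velocities $\pm\nu e$, call it $V_0$. This takes time at most $\pi\nu/2$, during which $\rho\ge4-\pi$. It then keeps $V=V_0$ until $\rho=\delta$.

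If the state is now outside $\mathcal C$, let $t_1$ be the present time. Otherwise fix a unit vector $f\perp e$ and steer by

$$V=V_0\cos\vartheta+\nu f\sin\vartheta,\qquad\nu\dot\vartheta=-v,\qquad v\in\{-1,1\},$$

until the first time $t_1$ at which the state leaves $\mathcal C$.

During this maneuver, (3) gives $\chi=O(\tau)$, and (2) gives $(1-\nu)\tau\le\rho\le3\tau$. Thus $\tau$ decreases, the maneuver lasts for a time $O(\delta)$, and $\vartheta=O(\delta)$. By (3),

$$\dot X\cdot f=\psi\cdot f+\tau v+O(\delta\tau),\qquad|\dot\psi\cdot f|\le M+O(\delta).$$

Consequently $\xi=X\cdot f/\tau^2$ and $\eta=\psi\cdot f/\tau$ satisfy (8) in the time $s=\int dt/\tau$, with a larger constant in place of $K$.

The evader chooses $v$ by Lemma 2, so the state leaves $\mathcal C$ by $s=C/\sqrt\varepsilon+O(\varepsilon^{-1/3})$. We have $d\ln\tau/ds=-1+O(\delta)$, and initially $\tau\ge\varepsilon^2/3$. Therefore

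$$\rho\ge\exp\bigl(-C/\sqrt\varepsilon-O(\varepsilon^{-1/3})\bigr)$$

up to and including time $t_1$. By (11), a bound of the same form holds for $\mathcal E$ until time $t_1+\delta_0$.

*Step 3: repetition.* After $t_1$ the evader turns back to $V_0$, which takes time $O(\delta)$. The relative velocity has norm at least $1-\nu$ and a bounded derivative, and $\rho(t_1)=O(\delta)$. Hence there is a constant $K_1$ such that $V=V_0$ and $\rho>\delta$ at time $t_1+K_1\delta$. For small $\varepsilon$ this time precedes $t_1+\delta_0$. The evader then waits until $\rho=\delta$ again and repeats the procedure.

The evader's decisions depend only on the past, and their times do not accumulate. Induction over the decisions therefore produces a motion against any nonanticipating strategy. ∎

### B. What the pursuer can guarantee

The pursuer splits each correction into two parts. It applies one at once and schedules the other for a later value of the clock. This strategy uses the evader's present and past acceleration.

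**Theorem 4.** *Let $n\ge2$, $0<\nu\le1/2$, and $M=M_*-\varepsilon$, with $\varepsilon>0$ sufficiently small. From every initial state,*

$$\max\{\Theta,\sqrt R\}\le\exp\bigl(-C/\sqrt\varepsilon+O(\varepsilon^{-1/3})\bigr).$$

*Proof. Step 1: the initial schedule.* Fix a small $\lambda>0$. By Steps 1 and 2 of the proof of Theorem 1, followed by Lemma 1(b), the pursuer reaches $\tau=\tau_a:=\varepsilon^{4/3}$ with $W\le0$. At this instant $m=m_a:=\lambda\varepsilon^{1/3}$. Put

$$r_0=1-2b=\sqrt2-1,\qquad r_a=1-2B/\tau_a=r_0+4bm_a,\qquad Z=X+\tau\psi .$$

Define a function $k$ on $[r_a\tau_a,\tau_a]$ as follows, using the values of $B,q,\psi,\zeta$ at this instant and writing $\sigma'=\sigma-(\tau_a-B)\in[-B,B]$:

$$k(\sigma)=-\frac{\psi}{2q\theta}\ \text{ if }|\sigma'|<q\theta,\qquad k(\sigma)=-\frac{\zeta\operatorname{sgn}\sigma'}{B^2-q^2\theta^2}\ \text{ if }|\sigma'|>q\theta .$$

The inequality $W\le0$ gives $|k|\le1/(2q)$. Direct integration shows that

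$$\psi=-\int_{r\tau}^{\tau}k(\sigma)\,d\sigma,\qquad Z=-\int_{r\tau}^{\tau}\sigma k(\sigma)\,d\sigma \tag{12}$$

holds at $\tau=\tau_a$ with $r=r_a$.

*Step 2: updating the schedule.* Use $\tau$ as the independent variable, and define $u$ and $d$ by

$$-\frac{d\psi}{d\tau}=u,\qquad-\frac{dX}{d\tau}=\psi+\tau d,\qquad\text{so that}\qquad-\frac{dZ}{d\tau}=\tau(u+d).$$

By (3), $d$ depends only on the state and on $\dot V$. While $\theta\le3\tau$, (3) gives $\chi=O(\tau)$, and (4) gives $|N_\perp|^2\le\tau^2+c^2/3$. Hence

$$|d|\le1+O(\tau),\qquad|\dot\psi|\le(1+O(\tau))|u|. \tag{13}$$

Let $s=\ln(\tau_a/\tau)$. Let $r$ decrease from $r_a$ to $2r_0-r_a$ according to

$$-\frac{dr}{ds}=p:=(1+K_2\varepsilon^{1/3})\frac{\varepsilon+A_2(r-r_0)^2}{A_1},\qquad A_1=\frac{S^2\Lambda}2,\quad A_2=\frac{S^4}{\sqrt2}, \tag{14}$$

where $K_2$ is a constant chosen below. Note that $d(r\tau)/d\tau=r+p>0$. The pursuer's control and the new entries of the schedule are

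$$u=k(\tau)-\frac{d}{1-r},\qquad k(r\tau)=\frac{d}{(1-r)(r+p)}. \tag{15}$$

Differentiation shows that (15) preserves both identities in (12).

The value $k(\tau)$ has always been fixed at an earlier time, so the closed loop can be solved in steps. With $\psi+\int^\tau k$ in place of $\psi$, each step is an ordinary differential equation that is Lipschitz in the state and measurable in time.

Since $r=r_0+O(\varepsilon^{1/3})$ and $1/(r_0(1-r_0))=M_*/\sqrt2<4.13$, induction using (12), (13), and (15) gives

$$|k|\le4.2,\qquad\theta\le2.5\tau,\qquad|Z|\le1.75\tau^2. \tag{16}$$

*Step 3: the steering limit.* While the initial schedule is being executed, (13) and (15) bound $|\dot\psi|$ by $1+O(\tau_a)$ times

$$\frac1{2q(\tau_a)}+\frac1{1-r_a}=M_*-\frac{m_a}{\sqrt2}+O(m_a^2).$$

For small $\varepsilon$ this bound is less than $M$.

Now consider an entry that was scheduled when the parameters were $r$ and $p$. It is executed after $s$ has advanced by $\ln(1/r)=\ln S+O(\varepsilon^{1/3})$. By (14), $p$ changes over this interval by a factor $1+O(\varepsilon^{1/3})$. So at execution the parameter $r$ has the value

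$$r^+=r-p\ln S\,\bigl(1+O(\varepsilon^{1/3})\bigr).$$

At that time $|\dot\psi|$ is at most $1+O(\varepsilon^{4/3})$ times

$$J=\frac1{1-r^+}+\frac1{(1-r)(r+p)} .$$

To expand $J$, put $\mathcal M(r)=1/r+2/(1-r)$. Direct calculation gives

$$\mathcal M(r_0)=M_*,\quad\mathcal M'(r_0)=0,\quad\tfrac12\mathcal M''(r_0)=A_2,\quad\frac{\ln S}{(1-r_0)^2}+\frac1{r_0^2(1-r_0)}=A_1 .$$

Consequently

$$J=M_*+A_2(r-r_0)^2\bigl(1+O(\varepsilon^{1/3})\bigr)-A_1p\bigl(1+O(\varepsilon^{1/3})\bigr).$$

The implied constants do not depend on $K_2$ once $K_2\varepsilon^{1/3}\le1$. For large $K_2$, (14) therefore gives $J\le M_*-\varepsilon-\frac12K_2\varepsilon^{4/3}$. Increasing $K_2$ if necessary, we obtain $|\dot\psi|\le M$.

Integrating (14), and using $r_a-r_0=4b\lambda\varepsilon^{1/3}$, shows that this phase lasts until

$$s=\frac{\pi A_1}{\sqrt{A_2\varepsilon}}+O(\varepsilon^{-1/3})=\frac C{\sqrt\varepsilon}+O(\varepsilon^{-1/3}).$$

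It ends at a clock value $\tau_b\le\exp(-C/\sqrt\varepsilon+O(\varepsilon^{-1/3}))$, with (16) in force.

*Step 4: finishing.* For an exact heading, the pursuer turns to $P=e$, which takes time less than $\tau_b/2$, and then flies straight until $\tau=0$. By (3) and (4), $\dot X=O(\tau_b)$ during a time $O(\tau_b)$. The final distance is $O(\tau_b^2)$, and hence $R=O(\tau_b^2)$.

For an exact hit, let $\Pi$ be the projection onto $e^\perp$ along $P-V$. Put

$$\hat\tau=\frac{x}{(P-V)\cdot e},\qquad\hat Z=z_p-z_e+\hat\tau(P-V)\in e^\perp .$$

Then $d\hat Z/dt=\hat\tau\,\Pi(\dot P-\dot V)$. Initially $\hat\tau=\tau_b+O(\tau_b^3)$ and $\hat Z=Z+O(\tau_b^3)$, so $|\hat Z|\le1.8\tau_b^2$.

For a further time $2\tau_b$ we have $\theta=O(\tau_b)$ and $d\hat\tau/dt=-1+O(\tau_b)$. The restriction of $\Pi$ to $P^\perp$ is within $O(\tau_b)$ of an isometry. Also $|\Pi\dot V|\le1+O(\tau_b)$, because at $\theta=0$ we have $\tau\Pi\dot V=N_\perp$, and (4) applies with $c=0$.

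Since $M>5.5$, the pursuer can impose $\Pi(\dot P-\dot V)=-4\hat Z/|\hat Z|$ until $\hat Z=0$, and $\Pi(\dot P-\dot V)=0$ afterwards. The correction available before $\hat\tau=0$ is $\int4\hat\tau\,dt=(2+O(\tau_b))\tau_b^2$, which exceeds $1.8\tau_b^2$. Thus $\hat Z=0$ when $\hat\tau=0$. This is an exact hit, and $\Theta=O(\tau_b)$. ∎

## V. Interpretation of the Error Law with Distance in the Role of Time

In the time $\ln(1/\tau)$, the linearized game is the autonomous unstable system (8). Deadbeat interception amounts to keeping its state bounded forever.

A pursuer that completes its planned corrections when a fraction $r$ of the distance remains needs the acceleration ratio $\mathcal M(r)$. For $M>M_*$, an interval of values of $r$ is feasible. The interval shrinks to the point $\sqrt2-1$ at $M=M_*$. Below $M_*$ no constant $r$ is feasible, and $r$ must drift as in (14).

That equation describes slow passage near a saddle-node, whose duration is of order $\varepsilon^{-1/2}$ [17]. Here the duration is the logarithm of a ratio of distances, so the error is exponentially small. The same conversion produces Kosterlitz–Thouless scaling in renormalization theory [18]. The evader's side of the passage is a sequence of reversals at geometrically decreasing distances, reminiscent of Fuller's chattering [16].

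There is also a direct link with [10]. Take a stationary target in the plane, let $\lambda=0$, and use the polar angle $\delta$ and line-of-sight angle $\gamma$ of that paper. To first order in the angles,

$$\zeta\approx-b\rho\,\bigl(\gamma+(1+\sqrt2)\delta\bigr).$$

The expression in parentheses is the linearization of their backstepping variable $\tan\gamma+c_1\delta$, with $c_1=1+\sqrt2$. Thus the feedback that attains the threshold is a relay version of the deadbeat parking design, aimed at the predicted meeting point.

## VI. Conclusion

For an evader at most half as fast as the pursuer, interception along a fixed direction can be forced from every initial state exactly when the acceleration ratio is at least $3+2\sqrt2$. Just below this ratio, and from a distant start, we have found the leading term of the logarithm of both minimax terminal errors. The evader's bound holds for all $0<\nu<1$, while the global pursuit results are proved only for $\nu\le1/2$. The remaining speed ratios, the true size of the remainder in Theorem 2, and the effects of lag and noise are left open.

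## References

[1] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, pp. 497–516, 1957.

[2] R. Isaacs, *Differential Games*. Wiley, 1965.

[3] E. Cockayne, "Plane pursuit with curvature constraints," *SIAM J. Appl. Math.*, vol. 15, pp. 1511–1516, 1967.

[4] G. T. Rublein, "On pursuit with curvature constraints," *SIAM J. Control*, vol. 10, pp. 37–39, 1972.

[5] S. Gutman, "On optimal guidance for homing missiles," *J. Guidance and Control*, vol. 2, pp. 296–300, 1979.

[6] S. Y. Hayoun and T. Shima, "Necessary conditions for 'hit-to-kill' in missile interception engagements," *J. Guid. Control Dyn.*, vol. 41, pp. 916–928, 2018.

[7] C.-K. Ryoo, H. Cho, and M.-J. Tahk, "Optimal guidance laws with terminal impact angle constraint," *J. Guid. Control Dyn.*, vol. 28, pp. 724–732, 2005.

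[8] V. Shaferman and T. Shima, "Linear quadratic guidance laws for imposing a terminal intercept angle," *J. Guid. Control Dyn.*, vol. 31, pp. 1400–1412, 2008.

[9] Y. Azaryahu and V. Shaferman, "Optimal guidance with terminal intercept-angle constraints and acceleration bounds," arXiv:2609.28381, 2026.

[10] M. Krstić, K. H. Kim, and V. Todorovski, "Half-global deadbeat parking for Dubins vehicle," arXiv:2509.25571, 2025.

[11] B. Wang and M. Krstić, "Nonholonomic directional pursuit and evasion: Global feedbacks," arXiv:2606.21742, 2026.

[12] D. Patra, B. Jha, and A. R. Hota, "Finite-time capture by a Dubins pursuer against unknown evader strategies," arXiv:2610.25007, 2026.

[13] R. J. Elliott and N. J. Kalton, *The Existence of Value in Differential Games*, Mem. Amer. Math. Soc., no. 126, 1972.

[14] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

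[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[16] A. T. Fuller, "Relay control systems optimized for various performance criteria," in *Proc. First IFAC Congress*, Moscow, 1960.

[17] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Comm. Math. Phys.*, vol. 74, pp. 189–197, 1980.

[18] D. B. Kaplan, J.-W. Lee, D. T. Son, and M. A. Stephanov, "Conformality lost," *Phys. Rev. D*, vol. 80, 125005, 2009.

## Appendix

### Proof of Lemma 1

Primes denote derivatives with respect to $\tau$.

*Step 1: a bound on $\dot W$.* Consider times when $W>0$. Put $\hat\zeta=\zeta/|\zeta|$ if $\zeta\ne0$. If $\zeta=0$, then $q\theta>B$, and we put $\hat\zeta=-\psi/\theta$. Set

$$\alpha=\hat\zeta\cdot\psi,\qquad w=h'-B'\alpha-\tfrac12q'\theta^2 .$$

In both cases, almost everywhere,

$$\frac{d|\zeta|}{dt}=\hat\zeta\cdot\dot\zeta,\qquad(B\hat\zeta+q\psi)\cdot\dot\psi\le-M(B+q\alpha).$$

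Hence (3) gives

$$\dot W\le\alpha\frac{\sin\theta}\theta+w-M(B+q\alpha)+|N_\perp|-w\chi .$$

Use $|N_\perp|\le\tau/2+|N_\perp|^2/(2\tau)$, insert (4) with $\nu^2\le1/4$, and maximize the resulting quadratic in $\chi$. This yields $\dot W\le F$, where

$$F=\alpha\frac{\sin\theta}\theta+w+\tau-M(B+q\alpha)+\frac23\tau w^2-\frac43wc+\frac{c^2}{6\tau}.$$

We will show that $F<0$ for $|\alpha|\le\theta\le B/q$. For fixed $\theta$, the function $F$ is convex in $\alpha$. It therefore suffices to take $\theta=|\alpha|$ and $\alpha=-aB/q$, with $a\in[-1,1]$.

*Step 2: the case $\lambda=0$, $M=M_*$.* Put $g=1/(1+\tau^2)\in[7/8,1]$. Then

$$B/q=S\tau g<0.8,\qquad h=\frac{\tau^2g}{2\sqrt2},\qquad w=\frac{\tau g}{\sqrt2}\hat w,\qquad\hat w=g+a-(1-g)a^2 .$$

Substitution gives

$$F=E+(\sin\alpha-\alpha)+\frac23\tau w^2-\frac43wc+\frac{c^2}{6\tau},\qquad E=-\frac{\tau^3g}{\sqrt2}\bigl(1+g+ga^2-Sa\bigr).$$

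If $a\le0$, then $\sin\alpha\le\alpha$, $-1/4\le\hat w\le1$, and $c\le3\tau^2g^2a^2$. Thus

$$\frac F{\tau^3g}\le-(1.32+1.70|a|+0.61a^2)+0.34+2.21a^2\le-0.98 .$$

If $a>0$, we use the bounds

$$0.473\theta^2\le c\le\tfrac12\theta^2,\qquad\sin\alpha-\alpha\le\tfrac16\theta^3,\qquad g(1+a)\le\hat w\le\tfrac17g(8+6a).$$

They give $c\ge2.75\tau^2g^2a^2$ and

$$\frac{\theta^3}{6c}+\frac c{6\tau}-\frac43w\le\tau g^2\bigl(0.973a+0.486a^2-0.942(1+a)\bigr)\le-\tau g^2(0.911-0.486a^2).$$

Also $15/8+7a^2/8-Sa>0$ on $[0,1]$. Consequently

$$\begin{aligned}\frac F{\tau^3g^4}&\le-\frac{15/8+7a^2/8-Sa}{\sqrt2}+\frac{(8+6a)^2}{147}-2.75a^2(0.911-0.486a^2)\\&\le-0.89+2.37a-2.87a^2+1.34a^3 .\end{aligned}$$

This cubic is increasing, since its derivative has negative discriminant, and it equals $-0.05$ at $a=1$. For both signs of $a$ we conclude that

$$F\le-0.02\,\tau^3. \tag{17}$$

*Step 3: the case $\lambda>0$.* First keep $M=M_*$. Since $\tau m'=m/4$, the ratio $F/\tau$ is a smooth function of $(a,\tau,m)$ up to $\tau=0$.

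At $\tau=0$, the sine may be replaced by its argument and the last three terms of $F$ contribute nothing to $F/\tau$. Expanding (5) to first order in $m$ then gives

$$\frac{\partial(F/\tau)}{\partial m}\bigg|_{\tau=m=0}=2+\sqrt2-\frac{45}{8\sqrt2}-\Bigl(\frac3{2\sqrt2}-1\Bigr)a-\frac{a^2}{8\sqrt2}\le-\frac12 .$$

Together with (17), this gives $F/\tau\le-m/4$ for small $\tau$ and $m$. On the remaining compact range of $\tau$, the negativity in (17) persists for small $\lambda$. Hence, for each sufficiently small $\lambda>0$, there is $c_0>0$ with $F\le-c_0\tau^{5/4}$ on $(0,\tau_1]$.

Replacing $M_*$ by $M_*-\varepsilon$ increases $F$ by $\varepsilon(B+q\alpha)\le2\varepsilon B\le\varepsilon\tau$. Thus $F<0$ for $\tau\ge\varepsilon^{4/3}$ when $\varepsilon$ is small.

*Step 4: invariance.* For $\theta\le0.8$ and $\tau\le\tau_1$, equation (3) gives

$$(1-V\cdot e)\dot\tau=-\cos\theta+(V+\tau\dot V)\cdot e\le-\cos0.8+\tfrac58 ,$$

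so $\dot\tau\le-1/25$. If $W$ is small and positive, then $\theta$ exceeds $B/q$ by at most a small amount. By continuity, $F$ and $\dot\tau$ are still negative there, locally uniformly in $\tau$. Since $\dot W\le F$ almost everywhere on $\{W>0\}$, the function $W$ cannot become positive. ∎

### Proof of Lemma 2

Put $\Delta_0=\varepsilon^{1/6}$. For $H\in\mathbb R$, let $\Delta=H-1/\sqrt2$, and let $\bar\Delta$ be $\Delta$ clipped to $[-\Delta_0,\Delta_0]$. Define

$$\mu(H)=\sqrt2+2\bar\Delta,\qquad\phi(H)=(1-K_3\Delta_0)\,\frac{\varepsilon+2\sqrt2\,\bar\Delta^2}{\Lambda},$$

where $K_3$ is a large constant. The rule starts with $v=1$ and alternates between two modes.

- *Wait.* With $H=v\xi$, keep $v$ unchanged until $v(2\xi+\eta)+1\le\phi(H)$. This may hold immediately.
- *Swing.* Reverse $v$ and hold it for the time $\ln(1+\mu)$, where $\mu=\mu(H)$ is evaluated just before the reversal.

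While waiting,

$$\frac{dH}{ds}\ge\phi(H)-K\varepsilon^2\ge(1-\Delta_0)\phi(H).$$

For a swing, assume by symmetry that the new sign is $v=1$. At its start, $\xi=-H$ and $\eta\ge2H+1-\phi$. The response of $\xi$ is increasing in the initial value of $\eta$ and in $u$. Integrating (8) with $u=-(M_*-\varepsilon)$ therefore bounds the final value $H^+$ of $\xi$:

$$H^+\ge(\mu^2-1)H+2\mu+\tfrac12(3-M_*+\varepsilon)\mu^2-\mu(1+\mu)\phi-O(\varepsilon^2).$$

Equivalently,

$$H^+-H\ge(\mu^2-2)\Delta-\frac{(\mu-\sqrt2)^2}{\sqrt2}+\frac{\varepsilon\mu^2}2-\mu(1+\mu)\phi-O(\varepsilon^2).$$

Since $(\mu^2-2)\Delta\ge(\mu^2-2)\bar\Delta$, the sum of the first three terms on the right is at least

$$2\sqrt2\,\bar\Delta^2+4\bar\Delta^3+\tfrac12\varepsilon\mu^2=(1+O(\Delta_0))\bigl(\varepsilon+2\sqrt2\,\bar\Delta^2\bigr).$$

Moreover, $\mu(1+\mu)+\ln(1+\mu)=\Lambda+O(\Delta_0)$. For large $K_3$ it follows that

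$$H^+-H\ge\phi(H)\ln(1+\mu). \tag{18}$$

Let $\Phi(H)=\int_{-K}^HdH'/\phi(H')$. The Lipschitz constant of $\phi$ is $O(\Delta_0)$, so $\phi\le(1+O(\Delta_0))\phi(H)$ on the interval from $H$ to $H+\phi(H)\ln(1+\mu)$. By (18), each completed swing raises $\Phi$ by at least $1-O(\Delta_0)$ times its duration. The same is true of each wait.

If $|\xi|\le K$ on $[0,\Sigma]$, then $\Phi$ stays in $[0,\Phi(K)]$. Allowing for one unfinished swing, we get $\Sigma\le(1+O(\Delta_0))\Phi(K)+O(1)$. Finally,

$$\Phi(K)\le(1+O(\Delta_0))\int_{-\infty}^\infty\frac{\Lambda\,d\Delta}{\varepsilon+2\sqrt2\Delta^2}+O(\Delta_0^{-2})=\frac C{\sqrt\varepsilon}+O(\varepsilon^{-1/3}).$$

The duration of every swing is bounded below, so the switching times are isolated. ∎
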